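# Convergence of RoLoRA on the Linear Model via a Single Identity

Claude

*Autonomous unpublished manuscript*

## Abstract

RoLoRA fine-tunes low-rank adapters in a federated setting by updating their two factors in turn. Its main guarantee, due to Chen et al., is exponential convergence on a rank-one Gaussian regression model. We give a short, self-contained proof with the same iteration count, order of sample size and error bounds. It consists of one covariance estimate and one algebraic identity. The data may be reused in every round, and the failure probability then does not grow with the number of rounds. As printed, the theorem is false for the largest step sizes it allows. We identify the missing condition, prove the theorem whenever that condition holds, and show by counterexample that it cannot be dropped.

## 1 Introduction

Low-Rank Adaptation (LoRA) [1] writes the update to a pretrained weight matrix as a product of two thin factors. This suits federated learning, since only the factors have to be transmitted. Averaging both factors separately, however, does not average their products. RoLoRA, introduced by Chen et al. [2], avoids the problem by training and averaging one factor at a time.

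The main theorem of [2] (Theorem 4.5 there) concerns a rank-one linear model. It states that RoLoRA recovers the target exponentially fast from any starting direction that is not orthogonal to the true one. Its proof has two concentration lemmas, one for each half of an iteration, and each uses sub-exponential norms, Bernstein's inequality and a net. The new angle is then written as a quotient, which calls for lower bounds on the norms of both updated factors. A union bound over the iterations finishes the argument.

Two observations remove most of this work. First, every up-projection that the algorithm computes is a scalar multiple of the true one, and the data enter only through their sample covariances. Second, the sine of the angle between the target and an iterate is the distance from the target to the line through that iterate. Any point of the line therefore gives an upper bound. We take the unnormalized new iterate times the *old* cosine. Its difference from the target has an explicit two-term form, and the normalization never has to be estimated.

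### 1.1 Main Contributions

- **A short proof.** A deterministic one-step bound (Lemma 4.3) and a standard covariance estimate give the convergence theorem (Theorem 4.4). The whole argument is the computation in Section 3 together with Appendix A2. The only result it quotes is a chi-squared tail bound.
- **One event for all rounds.** The proof needs no independence between iterates and data. When the data are reused, the failure probability improves from $2Tq^{-10}$ to $\frac12q^{-10}$, in the notation of Section 4.
- **The range of step sizes.** The printed theorem needs a condition that excludes overshooting. The condition is automatic for step sizes up to $4/5$ of the stated maximum. Proposition 4.6 shows that it cannot be removed in general.

### 1.2 Notations

We write $\|\cdot\|$ for the Euclidean and Frobenius norms, $\|\cdot\|_{op}$ for the operator norm, and $I$ for the identity on $\mathbb R^d$. Iterates carry the subscript $t$, logarithms are natural, and $[N]=\{1,\dots,N\}$.

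## 2 Preliminaries and Related Works

### 2.1 The Linear Model

Fix a unit vector $a^*\in\mathbb R^d$ and a nonzero $b^*\in\mathbb R^d$, where $d\ge2$. Client $i\in[N]$ holds a matrix $X_i\in\mathbb R^{m\times d}$ with independent standard Gaussian entries, and the labels $X_ia^*b^{*\top}$. Its loss is

$$
l_i(a,b)=\frac1m\big\|X_ia^*b^{*\top}-X_iab^\top\big\|^2 .
$$

The vectors $a$ and $b$ are the down-projection and up-projection of a rank-one adapter.

### 2.2 Analyses of Alternating Methods

Jain et al. [3] analyze alternating minimization for matrix sensing under a restricted isometry condition. Collins et al. [4] and Nayer and Vaswani [5] alternate an exact minimization with a gradient step, in models where each task has its own head. Vaswani [6] simplifies the proof of [5]. The proof in [2] adapts the arguments of [4, 5, 6] to a single averaged head. Later work treats alternating LoRA in decentralized [7] and privacy-preserving [8] training. We know of no other proof of the recovery theorem of [2]. Appendix A1 describes what we take from these papers.

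## 3 RoLoRA for the Linear Model

**The iteration.** Starting from a unit vector $a_0$, Algorithm 2 of [2] with step size $\eta>0$ computes

$$
b_{t+1}=\frac1N\sum_{i=1}^N\arg\min_b l_i(a_t,b),\qquad
\hat a=a_t-\frac\eta N\sum_{i=1}^N\nabla_al_i(a_t,b_{t+1}),\qquad
a_{t+1}=\frac{\hat a}{\|\hat a\|}.
$$

**Reduction to covariances.** Put

$$
S_i=\frac1mX_i^\top X_i,\qquad S=\frac1N\sum_{i=1}^NS_i,\qquad \lambda=\eta\|b^*\|^2 .
$$

The gradients are $\nabla_bl_i=2(a^\top S_ia)\,b-2(a^\top S_ia^*)\,b^*$ and $\nabla_al_i=2S_i(ab^\top-a^*b^{*\top})b$. With $a=a_t$, it follows that $b_{t+1}=sb^*$ and

$$
s=\frac1N\sum_{i=1}^N\frac{a^\top S_ia^*}{a^\top S_ia},\qquad
\hat a=a+2\lambda s\,S(a^*-sa). \tag{1}
$$

If the gradient step uses a fresh batch, (1) still holds, with $S$ formed from that batch.

## 4 Analysis

### 4.1 Convergence on the Linear Model

We keep the assumption and the error measure of [2].

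**Assumption 4.1.** We have $\|b^*\|\le L_{max}$ and $\eta\le1/L_{max}^2$. Thus $0<\lambda\le1$.

**Definition 4.2 (Angle distance).** For $v\ne0$, let

$$
\delta(v)=|\sin\theta(v,a^*)|=\min_{x\in\mathbb R}\|a^*-xv\|. \tag{2}
$$

Write $\delta_t=\delta(a_t)$, assume $0<\delta_0<1$, and put $\kappa=1-\delta_0^2$. If $a_0$ is drawn at random, independently of the data, we condition on it.

**Results.** The main step is deterministic.

**Lemma 4.3 (One step).** *Let $0\le\rho\le1/6$, and let $S_1,\dots,S_N,S$ be any matrices within $\rho$ of $I$ in operator norm. For a unit vector $a$, put $\alpha=a^\top a^*$ and $\delta=\delta(a)$, and define $s$ and $\hat a$ by (1). Then*

$$
|s-\alpha|\le\tfrac65\rho\delta,\qquad
\|a^*-\alpha\hat a\|\le\big(|1-2\lambda\alpha^2|+6\lambda\rho|\alpha|\big)\,\delta. \tag{3}
$$

As in [2], choose $\epsilon_0,\epsilon_1,\epsilon_2\in(0,1)$ and set

$$
\epsilon'=\frac{\epsilon_2}{(1-\epsilon_0)(1-\epsilon_1)},\qquad
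q=\max\left\{\frac{\log N}{\min(\epsilon_1,\epsilon_2)^2},\ \frac{d\log(2/\epsilon_0)}{\epsilon_2^2}\right\}.
$$

The theorem of [2] also contains a constant $c\in(0,1)$, which in its proof stands for $\eta\|b^*\|^2$. Some such link is unavoidable, because the iterates stop moving as $\eta\to0$. We allow any $c\in(0,\lambda]$ and define

$$
\gamma=e^{-c\kappa/2},\qquad g=\gamma-(2\lambda-1).
$$

Here $\gamma$ is the rate per iteration that the theorem promises. When $2\lambda>1$, a step taken near the target overshoots it by the factor $2\lambda-1$, even with infinite data. The margin $g$ compares these two numbers.

**Theorem 4.4 (Convergence of RoLoRA).** *Suppose that Assumption 4.1 holds, $0<c\le\lambda$, $g>0$, $\epsilon'<\kappa/16$, and*

$$
m\ge2^{14}\max\{1,\epsilon'/g^2\}\,q .
$$

*With probability at least $1-\frac12q^{-10}$, for all $\epsilon>0$ and all positive integers $T\ge\frac{2}{c\kappa}\log\frac{\delta_0}{\epsilon}$,*

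$$
\delta_T\le\epsilon
\qquad\text{and}\qquad
\|a_Tb_{T+1}^\top-a^*b^{*\top}\|\le(1+\epsilon')\,\epsilon\,\|a^*b^{*\top}\|. \tag{4}
$$

*If fresh data are drawn in each iteration or half-iteration, then (4) holds for any fixed such $\epsilon$ and $T$ with probability at least $1-2Tq^{-10}$.*

**Remark 4.5 (Comparison with the printed statement).** Theorem 4.5 of [2] asserts (4), for the same $T$, with probability $1-2Tq^{-10}$ when $m=\Omega(q)$. It has one more threshold $\tilde\epsilon$, which we do not need, and it omits the condition $g>0$.

1. If $\lambda\le4/5$, then $g\ge e^{-2/5}-3/5>0.07$, so $\epsilon'/g^2<13$. The printed statement then follows with no further condition, for $m\ge2^{18}q$.
2. For larger $\lambda$ it follows whenever $g>0$. The implied constant depends only on $g$, and it is absolute once $\epsilon'\le g^2$.
3. One may read the printed statement as asserting only that some $c\in(0,1)$ works. It then follows for every $\lambda<1$, since $c=\min\{\lambda,1-\lambda\}$ gives $g\ge1-\lambda$.

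The proofs are in Appendix A2. We first show that all the $S_i$ are close to $I$ (Lemma A2.1). On that event, (2) and (3) give $\delta_{t+1}\le\gamma\delta_t$ for every $t$, and Pythagoras' theorem gives the bound on the product.

**Heterogeneous case.** Chen et al. also consider client-specific vectors $b_i^*$ under the population losses $\|a^*b_i^{*\top}-ab^\top\|^2$. The minimizers and gradients are affine in $b_i^*$, so (1) holds with $S_i=I$ and with $b^*$ the mean of the $b_i^*$. Their step size gives $\lambda\le1/2$. Lemma 4.3 with $\rho=0$ then yields, by induction, their contraction $\delta_{t+1}\le(1-2\lambda\kappa)\delta_t$.

### 4.2 Large Steps Overshoot

The proof in [2] bounds $|1-2\eta\|b_{t+1}\|^2|$ using only a lower bound on $\|b_{t+1}\|$. This is justified when $2\eta\|b_{t+1}\|^2\le1$, which near the target means $\lambda\le1/2$. Theorem 4.4 goes beyond that range, but no proof can cover all $\lambda\le1$.

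**Proposition 4.6 (The margin is needed).**

*(a) For each $\lambda\in(1/2,1]$ there is a countable set $Z_\lambda$ with the following property. If $\delta_0\notin Z_\lambda$ and $g<0$, then for some $T\ge1$,*

$$
\mathbb P(\delta_T\le\delta_0\gamma^T)\to0\qquad(m\to\infty).
$$

*This holds for every $d\ge2$ and $N$, with reused or fresh data.*

*(b) Let $d=2$, $N=1$ and $c=\lambda$, with reused data. There are absolute constants $\bar\delta,m_0>0$ such that, if $\delta_0\le\bar\delta$, $m\ge m_0$ and $g\le m^{-1/2}$, then*

$$
\mathbb P(\delta_T>\delta_0\gamma^T)\ge\frac1{20m}\qquad\text{for some }T\in[m].
$$

See Appendix A3 for the proof. Take $\epsilon=\delta_0\gamma^T$, so that $T$ is exactly the prescribed number of iterations. Part (a) contradicts the printed theorem as soon as $q$ is large enough that $2Tq^{-10}<1$. One explicit counterexample is $\delta_0=1/2$ with $c=\lambda=0.9$. Another is $\delta_0=1/2$ with $\lambda=1$ and any $c$.

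In part (b), fix any $C>0$, take $m=\lceil Cq\rceil$ and let $q$ be large. Then $1/(20m)>2Tq^{-10}$. So the printed statement also fails at $g=0$, and no single constant in $m=\Omega(q)$ serves for all $g>0$. Neither appearance of $g$ in Theorem 4.4 can be deleted.

## 5 Conclusion

On the linear model, the convergence of RoLoRA follows from a covariance bound and an identity for $a^*-\alpha\hat a$. The argument treats reused and fresh data alike. It also keeps the factor $|1-2\lambda\alpha^2|$ in view, and this factor determines which step sizes give the promised rate.

# Appendix

## A1 Discussion

**Connection to matrix sensing.** The plan of fixing one near-isometry event and then arguing deterministically comes from analyses such as that of Jain et al. [3]. The first inequality in (3) is a scalar version of their rank-one error bound, and it uses the same splitting of $a^*$ as [2]. Lemma A2.1 is the textbook net argument [9, Chapter 4].

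**Connection to multitask representation learning.** The proofs in [2, 4, 6] project the updated factor onto the complement of the target and divide by a lower bound for its norm or least singular value. We replace that step by the elementary formula (2) with $x=\alpha$, followed by the identity (5) below. The results of [4, 5, 6] allow $m<d$, where a single client's covariance cannot be close to $I$. In [2] the hypothesis $m=\Omega(q)$ already supplies enough samples for this.

**Limitations.** Like the original theorem, our result concerns the noiseless rank-one model. Proposition 4.6 does not decide the exceptional angles in $Z_\lambda$, and it treats the boundary $g=0$ only through the examples in part (b). We have not optimized the constants.

## A2 Theoretical Analysis on Linear Model

### A2.1 Auxiliary

We use the chi-squared bound [10, Example 2.11]

$$
\mathbb P\big(|\chi_m^2/m-1|\ge u\big)\le2e^{-mu^2/8},\qquad 0<u<1 .
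$$

**Lemma A2.1.** *For $0<\rho<1$,*

$$
\mathbb P\Big(\max_{i\in[N]}\|S_i-I\|_{op}>\rho\Big)\le2N\,9^d\,e^{-m\rho^2/32}.
$$

*Proof.* A maximal $\frac14$-separated subset $\mathcal N$ of the unit sphere is a $\frac14$-net, and comparing volumes gives $|\mathcal N|\le9^d$. For symmetric $M$, replacing a unit vector $v$ by its nearest net point changes $v^\top Mv$ by at most $\frac12\|M\|_{op}$. Hence $\|M\|_{op}\le2\max_{v\in\mathcal N}|v^\top Mv|$. Take $M=S_i-I$. Since $m\,v^\top S_iv\sim\chi^2_m$, the tail bound with $u=\rho/2$ and a union bound over $v$ and $i$ finish the proof. ∎

### A2.2 Proof of Lemma 4.3

Let $w=a^*-\alpha a$, so that $w\perp a$ and $\|w\|=\delta$. For each $i$,

$$
\left|\frac{a^\top S_ia^*}{a^\top S_ia}-\alpha\right|
=\frac{|a^\top(S_i-I)w|}{a^\top S_ia}
\le\frac{\rho\delta}{1-\rho}\le\frac65\rho\delta .
$$

Averaging gives the first inequality in (3).

Next, $s(a^*-sa)=\alpha w+(s-\alpha)(w-sa)$. Substituting this into (1) gives the identity

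$$
a^*-\alpha\hat a=(I-2\lambda\alpha^2S)\,w-2\lambda\alpha(s-\alpha)\,S(w-sa). \tag{5}
$$

The first term has norm at most $(|1-2\lambda\alpha^2|+2\lambda\rho\alpha^2)\,\delta$. Since $\|w-\alpha a\|=1$, we have $\|w-sa\|\le1+|s-\alpha|\le\frac65$. The second term therefore has norm at most

$$
2\lambda|\alpha|\cdot\tfrac65\rho\delta\cdot\tfrac76\cdot\tfrac65\le4\lambda\rho|\alpha|\delta .
$$

Add the two bounds and use $\alpha^2\le|\alpha|$. ∎

### A2.3 Proof of Theorem 4.4

Put $\rho=\frac16\min\{\sqrt{\epsilon'},g\}$, and let $\mathcal E$ be the event that $\|S_i-I\|_{op}\le\rho$ for all $i$. On $\mathcal E$ we also have $\|S-I\|_{op}\le\rho$, so Lemma 4.3 applies to every unit vector.

**Contraction.** Work on $\mathcal E$. Suppose that $\delta_t\le\delta_0$, and take $a=a_t$. Then $\alpha^2\ge\kappa>\epsilon'$, so $6\rho\le|\alpha|$. Considering the two signs of $1-2\lambda\alpha^2$ gives

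$$
|1-2\lambda\alpha^2|+6\lambda\rho|\alpha|
\le\max\{1-\lambda\alpha^2,\ 2\lambda-1+6\rho\}\le\gamma ,
$$

where the last step uses $1-\lambda\alpha^2\le1-c\kappa\le\gamma$ and $6\rho\le g$. By (3), $\|a^*-\alpha\hat a\|\le\gamma\delta_t<1$. In particular $\hat a\neq0$, and (2) gives $\delta_{t+1}\le\gamma\delta_t$. By induction, $\delta_T\le\delta_0e^{-c\kappa T/2}\le\epsilon$.

**Convergence to the target model.** Take $a=a_T$, so that $b_{T+1}=sb^*$. By Pythagoras' theorem and (3),

$$
\|a_Tb_{T+1}^\top-a^*b^{*\top}\|^2=\|sa_T-a^*\|^2\,\|b^*\|^2
=\big(\delta_T^2+(s-\alpha)^2\big)\|b^*\|^2
\le(1+\epsilon')\,\epsilon^2\,\|a^*b^{*\top}\|^2 .
$$

This proves (4) on $\mathcal E$.

**Probability.** We have $\epsilon_2\le\epsilon'<\frac1{16}$ and $\epsilon_2^2q\ge\max\{d\log2,\log N\}\ge1$. Hence

$$
\epsilon'q\ge\epsilon_2q\ge\max\{16\epsilon_2^2q,\sqrt q\}\ge\max\{d,\log N,\log q\}.
$$

The hypothesis on $m$ now gives $m\rho^2/32\ge14\epsilon'q\ge3d+\log N+10\log q$. By Lemma A2.1 and $d\ge2$,

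$$
\mathbb P(\mathcal E^c)\le2(9/e^3)^d\,q^{-10}\le\tfrac12q^{-10}.
$$

With fresh data, at most $2T+1$ batches are used. Requiring $\mathcal E$ for each of them fails with probability at most $(T+\frac12)q^{-10}\le2Tq^{-10}$, and the rest of the proof is unchanged. ∎

## A3 Proof of Proposition 4.6

This appendix is not used in the proof of Theorem 4.4. Keep the notation of Appendix A2.2. For $h\in\mathbb R$, the vector $a+hw=(1-h\alpha)a+ha^*$ has norm $\sqrt{1+h^2\delta^2}$, and its component orthogonal to $a^*$ has norm $|1-h\alpha|\delta$. Thus

$$
\delta(a+hw)=\frac{|1-h\alpha|}{\sqrt{1+h^2\delta^2}}\,\delta. \tag{6}
$$

**Part (a).** If all covariances equal $I$, then $s=\alpha$ and $\hat a=a+2\lambda\alpha w$. By (6), the angle distance evolves by the map

$$
F(\delta)=\frac{|1-2\lambda(1-\delta^2)|}{\sqrt{1+4\lambda^2\delta^2(1-\delta^2)}}\,\delta .
$$

Since $F^2$ is a nonconstant rational function, $F$ is finite-to-one. The set $Z_\lambda$ of points whose orbit hits $0$ is therefore countable. For $\lambda\in[0.9,1]$ we have $0<F(\delta)\le\delta$ on $(0,\frac12]$, so $\frac12\notin Z_\lambda$. This justifies the two examples in Section 4.2.

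Let $(u_t)$ be the orbit of $\delta_0\notin Z_\lambda$, and suppose that $u_t\le\delta_0\gamma^t$ for all $t$. Then $u_t\to0$, so $u_{t+1}/u_t\to2\lambda-1>\gamma$. This makes $u_t/\gamma^t$ unbounded, a contradiction. Hence $u_T>\delta_0\gamma^T$ for some $T\ge1$.

As $m\to\infty$, the finitely many covariances used in the first $T$ iterations tend to $I$ in probability. The normalized update is continuous there, because $\|\hat a\|\ge1$ when they equal $I$. So $\delta_T\to u_T$ in probability, which proves (a).

**Part (b).** Take $\bar\delta\le\frac12$ and $m_0\ge225$. Then $g<0.07$, so $\lambda>4/5$ by Remark 4.5, and $\gamma\le e^{-0.3}<3/4$.

Put $\sigma(a)=\det S/(a^\top Sa)$. Computing in the orthonormal basis $(a,w/\delta)$ gives $S(a^*-sa)=\sigma(a)w$. Each step is therefore described by (6) with $h=2\lambda s\,\sigma(a)$.

For a unit vector $v\perp a^*$, the number $m\sigma(a^*)$ is the squared distance from $X_1v$ to the span of $X_1a^*$. It has law $\chi^2_{m-1}$. By the law of large numbers and the central limit theorem, the probability of the event

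$$
\mathcal A=\big\{\|S-I\|_{op}\le\tfrac16,\ \ \sigma(a^*)\ge1+2m^{-1/2}\big\}
$$

tends to the standard normal tail at $\sqrt2$, which exceeds $0.07$. So $\mathbb P(\mathcal A)\ge1/20$ if $m_0$ is large. On $\mathcal A$,

$$
\mu:=2\lambda\sigma(a^*)-1\ge\gamma-g+4\lambda m^{-1/2}\ge\gamma+m^{-1/2},
\qquad\text{and}\qquad\mu\ge\tfrac35 .
$$

On $\mathcal A$ we also have $s=\alpha+O(\delta)$ by (3), and $\sigma(a)=\sigma(a^*)+O(\delta)$ because $a$ is within $\sqrt2\,\delta$ of $a^*$ or $-a^*$. The implied constants are absolute. By (6), $\delta_{t+1}=(\mu+O(\delta_t))\,\delta_t$. Hence there are absolute constants $K$ and $\bar\delta$ such that $\delta_{t+1}\ge\mu e^{-K\delta_t}\delta_t$ whenever $\delta_t\le\bar\delta$.

Suppose that $\mathcal A$ occurs and that $\delta_t\le\delta_0\gamma^t$ for all $t\in[m]$. Then $\sum_{t<m}\delta_t\le4$, and so

$$
\gamma^m\ge\delta_m/\delta_0\ge\mu^me^{-4K}\ge\gamma^m(1+m^{-1/2})^me^{-4K}.
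$$

This is impossible if $m_0$ is large. Thus $\mathcal A$ is covered by the $m$ events $\{\delta_T>\delta_0\gamma^T\}$ with $T\in[m]$, and one of them has probability at least $1/(20m)$. ∎
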